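# FINITENESS OF CRITICAL VALUES OF NORMAL DEFINABLE LIPSCHITZ PROBLEMS: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ioffe proved that a normal finite dimensional optimization problem has finitely many critical values if the cost and the constraint mapping are locally Lipschitz, the constraint set is closed, and all three are definable in an o-minimal structure containing the semi-algebraic sets. We derive this theorem from the definitions and the axioms of o-minimality. The proof needs no Sard theorem, stratification, cell decomposition or subdifferential calculus, and nothing in it is differentiated or integrated. An interval of critical values would produce a curve with monotone coordinates along which the cost rises by $\tau$, although approximate optimality permits only a rise of order $\tau^2$.

**Key words:** *critical value, Lagrange multiplier, normal problem, o-minimal structure, monotone curve*

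**Mathematics Subject Classification:** *49J53, 90C30, 03C64, 58K05*

## 1 Introduction

The multiplier rule selects candidates for a solution of a constrained minimization problem, and the costs of these candidates are the *critical values* of the problem. The main theorem of Ioffe's paper [6, Theorem 5.1] states that there are finitely many of them when the problem is normal and its data are locally Lipschitz and definable. Our purpose is to prove this theorem, under the same hypotheses, by elementary means.

The argument in [6] has three ingredients. A coderivative criterion for metric regularity and a scalarization formula show that the multiplier of the cost is nonzero. Calculus rules then identify the critical values with those of a Lagrangian, in which the multiplier of the constraint is an additional variable. Finally, the nonsmooth definable Sard theorem is applied to the Lagrangian.

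Most of the difficulty lies in the last ingredient. Its proofs in [1, 5] pass through Whitney stratifications to a smooth Sard theorem. The proof in [4] combines smooth cell decomposition, uniform finiteness and induction on dimension. The shortest treatment of such questions known to us is that of Lewis and Tian [8, §4], which concerns the closely related Kurdyka–Łojasiewicz inequality. It dispenses with the Whitney conditions. It still needs smooth curve selection and a partition of the domain into $C^1$ manifolds on which the function is differentiable. To apply it to a constrained problem along the lines of [6], one also needs the first two ingredients.

The proof below uses none of these results. We keep only a bound on the norm of the multiplier, which turns the optimality condition into an inequality of exact penalty type. We then follow this inequality along one curve with monotone coordinates. The $\ell^1$ distance is additive along such a curve, so the local inequality becomes a global one without any smoothness. The existence of the curve is proved from the axioms, and the proof of the main result (Theorem 5.1) thus quotes nothing beyond elementary real analysis.

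Several ideas come from earlier work. Following a definable curve of almost critical points, with a tolerance tied to the square of the value, is a device of the smooth theory of Kurdyka [7]; see also the proof of [8, Theorem 4.1]. Metric inequalities replace subgradients in [4, 8]. The fact that a small definable function has small variation is exploited in [4, Proposition 5]. A countable splitting of the set of critical values appears in [9], and the slack variable of §3 is that of [6]. Lemma 4.2 is a special case of the definable choice and monotonicity theorems [2], and we claim no novelty for it. Our contribution is the direct argument for the constrained problem, which bypasses both the Lagrangian and the differential theory of definable functions.

Section 2 recalls two definitions from variational analysis. Section 3 states the problem and extracts an inequality from the optimality condition, and §4 constructs monotone curves. Section 5 contains the main theorem and two short supplements.

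All spaces are finite dimensional, and $\|x\|=\sum_i|x_i|$. Thus $\|(x,z)\|=\|x\|+\|z\|$ and $|\langle u,v\rangle|\le\|u\|\,\|v\|$. The choice of norm affects neither the hypotheses nor the conclusions of the theorems. By an *interval* we mean a nonempty open interval.

## 2 Subgradients and Regularity

Let $g:X\to\mathbb R\cup\{\infty\}$ be finite at $x$. A vector $x^*$ is a *Fréchet subgradient* of $g$ at $x$ if, for every $\varepsilon>0$,

$$g(x')-g(x)\ge\langle x^*,x'-x\rangle-\varepsilon\|x'-x\|\quad\text{for all }x'\text{ near }x. \tag{2.1}$$

The *limiting subdifferential* $\partial g(\bar x)$ consists of the limits of Fréchet subgradients at points $x_k\to\bar x$ with $g(x_k)\to g(\bar x)$. The *normal cone* $N(Q,\bar z)$ to a closed set $Q$ at $\bar z\in Q$ is the limiting subdifferential of its indicator, the function equal to $0$ on $Q$ and to $\infty$ elsewhere. For continuous functions and for indicators, the convergence of the values is automatic.

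We use just one consequence of the definition.

(S) *If $x^*\in\partial g(\bar x)$ and $\varepsilon>0$, then (2.1) holds, with this $x^*$ and this $\varepsilon$, at points $x$ for which $(x,g(x))$ is arbitrarily close to $(\bar x,g(\bar x))$.*

Indeed, it suffices to write (2.1) with $\varepsilon/2$ for a Fréchet subgradient within $\varepsilon/2$ of $x^*$.

A set-valued mapping $\Phi:X\rightrightarrows Y$ is *(metrically) regular* at a point $(\bar x,\bar v)$ of its graph if, for some $K>0$,

$$d(x,\Phi^{-1}(v))\le K\,d(v,\Phi(x))\quad\text{for all }(x,v)\text{ near }(\bar x,\bar v). \tag{2.2}$$

## 3 The Problem and its Critical Points

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$. Given $f:X\to\mathbb R$, $F:X\to Y$ and $Q\subset Y$, consider the problem

$$(\mathbf P)\qquad\text{minimize}\quad f(x)\quad\text{s.t.}\quad F(x)\in Q$$

under the hypothesis

(**A**) $Q$ is closed, and both $f$ and $F$ are locally Lipschitz.

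The terminology is that of [6].

**Definition 3.1.** A feasible point $\bar x$ is *critical* if there is a pair of multipliers $(\lambda,y^*)\ne(0,0)$ with

$$\lambda\ge0,\qquad y^*\in N(Q,F(\bar x)),\qquad 0\in\partial(\lambda f+y^*\circ F)(\bar x). \tag{3.1}$$

In this case $f(\bar x)$ is a *critical value*. The problem is *normal* if $\Phi(x)=F(x)-Q$ is regular at $(\bar x,0)$ for every feasible $\bar x$.

Put $M=X\times Q$. For $p=(x,z)\in M$ write

$$f(p)=f(x),\qquad G(p)=F(x)-z.$$

A feasible $\bar x$ corresponds to the point $\bar p=(\bar x,F(\bar x))\in M$, at which the residual $G$ vanishes.

**Lemma 3.2.** *Assume* (**A**)*, and let $\bar x$ be critical with multipliers $(\lambda,y^*)$.*

(a) *For every $\varepsilon>0$ there are points $p\in M$, arbitrarily close to $\bar p$, such that*

$$\lambda\,(f(p)-f(q))\le\langle y^*,G(q)-G(p)\rangle+\varepsilon\|q-p\|\quad\text{for all }q\in M\text{ near }p. \tag{3.2}$$

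(b) *If the problem is normal, then $\lambda>0$.*

*Proof.* (a) Apply (S) to the two inclusions in (3.1). We obtain $x$ close to $\bar x$ and $z\in Q$ close to $F(\bar x)$ such that

$$\begin{aligned}
\lambda(f(x)-f(x'))&\le\langle y^*,F(x')-F(x)\rangle+\varepsilon\|x'-x\|,\\
0&\le-\langle y^*,z'-z\rangle+\varepsilon\|z'-z\|
\end{aligned}$$

for $x'$ near $x$ and $z'\in Q$ near $z$. The sum of these inequalities is (3.2).

(b) Suppose that $\lambda=0$, and rescale so that $\|y^*\|=1$. Let $K$ be the constant in (2.2) at $(\bar x,0)$, and let $L$ be a Lipschitz constant of $F$ near $\bar x$. Given $\varepsilon>0$, take $p=(x,z)$ as in (a), so close to $\bar p$ that (2.2) holds around $(x,G(p))$ and $F$ is $L$-Lipschitz around $x$.

For small $s>0$ put $v=G(p)-sy^*$. Since $G(p)\in\Phi(x)$, we have $d(v,\Phi(x))\le s$. Hence the closed set $\Phi^{-1}(v)$ contains a point $x'$ with $\|x'-x\|\le Ks$. Then $q=(x',F(x')-v)$ belongs to $M$, and

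$$G(q)-G(p)=-sy^*,\qquad \|q-p\|=\|x'-x\|+\|F(x')-F(x)+sy^*\|\le(K+LK+1)s.$$

For small $s$, (3.2) gives $\langle y^*,y^*\rangle\le(K+LK+1)\varepsilon$. As $\varepsilon$ is arbitrary, $y^*=0$, a contradiction. □

## 4 O-minimality and Monotone Curves

As in [6], our structures contain the semi-algebraic sets.

**Definition 4.1.** An *o-minimal structure* assigns to each $k$ a Boolean algebra of subsets of $\mathbb R^k$, called *definable*, in such a way that

(i) semi-algebraic sets are definable;

(ii) products and coordinate projections of definable sets are definable;

(iii) every definable subset of $\mathbb R$ is a finite union of points and intervals.

A mapping is definable if its graph is.

Logical connectives correspond to Boolean operations, and existential quantifiers to projections. Therefore any set described in terms of definable objects, with finitely many connectives and quantifiers over real variables, is definable. This covers closures, the phrase "for all $q$ near $p$", and condition (3.1) once its limits are written in $\varepsilon$–$\delta$ form. In particular, a problem with definable data has a definable set of critical values.

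Axiom (iii) has two immediate consequences.

(O1) *If an infinite definable set $S\subset\mathbb R$ is covered by countably many definable sets, then one of them contains an interval lying in $S$.* Indeed, $S$ is uncountable, so one of the sets has infinite intersection with $S$.

(O2) *A definable dense subset of $(0,b)$ contains some interval $(0,\delta)$.* Indeed, every definable subset of $\mathbb R$ either contains such an interval or is disjoint from one.

**Lemma 4.2.** *Let $W\subset(0,b)\times\mathbb R^N$ be a bounded definable set whose projection to $(0,b)$ is dense. Then there are $\delta>0$ and a continuous curve $w:(0,\delta)\to\mathbb R^N$, with monotone (possibly constant) coordinates, such that $(t,w(t))\in W$ for all $t\in(0,\delta)$.*

*Proof.* By (O2), the fiber $W_t=\{w:(t,w)\in W\}$ is nonempty for all $t$ in some $(0,\delta)$. Project $W_t$ to the first coordinate axis, and let $w_1(t)$ be the midpoint of the leftmost connected component of the projection. Choose $w_2(t)$ in the same way from the points of $W_t$ with first coordinate $w_1(t)$, and so on. This gives a definable curve with $w(t)\in W_t$. It remains to show that a definable function $h:(0,\delta)\to\mathbb R$ is monotone and continuous near $0$.

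For $\sigma\in\{-1,0,1\}$, let $U_\sigma$ be the union of the intervals $J\subset(0,\delta)$ such that

$$\operatorname{sign}(h(s)-h(t))=\sigma \tag{4.1}$$

whenever $t<s$ in $J$. These three sets are definable, open and disjoint.

For a positive integer $k$, let $E_{\sigma,k}$ be the definable set of $t\in(0,\delta-1/k)$ such that (4.1) holds for all $s\in(t,t+1/k)$. By (iii), for each $t$ the sign in (4.1) is constant for $s$ immediately to the right of $t$. So the sets $E_{\sigma,k}$ cover $(0,\delta)$. By (O1), every interval in $(0,\delta)$ has a subinterval inside some $E_{\sigma,k}$. We may take it shorter than $1/k$, and then it lies in $U_\sigma$.

Thus $U_{-1}\cup U_0\cup U_1$ is dense, and by (O2) it contains some $(0,\delta')$. Being connected, this interval lies in a single $U_\sigma$, so $h$ is monotone on it. The discontinuities of $h$ in $(0,\delta')$ then form an at most countable definable set, which is finite by (iii). Decreasing $\delta'$ removes them. □

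## 5 Main Theorems

**Theorem 5.1** (Ioffe [6]). *Let $f$, $F$ and $Q$ satisfy* (**A**) *and be definable in an o-minimal structure. If* (**P**) *is normal, then its set of critical values is finite.*

*Proof.* For a positive integer $R$ and $\varepsilon>0$, let $A_R(\varepsilon)$ be the set of $p\in M$ such that $\|p\|\le R$, $\|G(p)\|\le\varepsilon$ and

$$f(p)-f(q)\le R\,\|G(q)-G(p)\|+\varepsilon\|q-p\|\quad\text{for all }q\in M\text{ near }p. \tag{5.1}$$

These sets increase with $\varepsilon$, and the relation $p\in A_R(\varepsilon)$ is definable in $(p,\varepsilon)$. In Lemma 3.2 we may normalize $\lambda=1$, by part (b). Part (a) and the continuity of $f$ and $G$ then show that the critical value $f(\bar x)$ belongs to the definable set

$$C_R=\bigcap_{\varepsilon>0}\operatorname{cl}f(A_R(\varepsilon))$$

as soon as $R>\max\{\|\bar p\|,\|y^*\|\}$.

Suppose that there are infinitely many critical values. By (O1), some $C_R$ contains an interval. After adding a constant to $f$, we may assume that it is $(0,b)$ with $b<\infty$. Consider the bounded definable set

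$$W=\{(t,p,G(p)):\ 0<t<b,\ \ p\in A_R(t^2),\ \ f(p)=t\}.$$

Its projection to $(0,b)$ is dense. Indeed, each $c\in(0,b)$ is a limit of values $t=f(p)$ with $p\in A_R(c^2/4)$, and such a $p$ lies in $A_R(t^2)$ once $t>c/2$. Lemma 4.2 now gives continuous curves $p(t)$ and $r(t)=G(p(t))$, $0<t<\delta$, with monotone coordinates and with

$$f(p(t))=t,\qquad p(t)\in A_R(t^2).$$

Fix $\tau\in(0,\delta)$ with $8R\tau\le1$, and for $0<s\le t\le\tau$ put

$$\rho(s,t)=R\,\|r(s)-r(t)\|+\tau^2\|p(s)-p(t)\|.$$

Since $\|r\|\le\tau^2$ and $\|p\|\le R$ on $(0,\tau]$,

$$\rho(s,t)\le4R\tau^2\le\tau/2. \tag{5.2}$$

Since the coordinates are monotone and the norm is the $\ell^1$ norm,

$$\rho(s,t)+\rho(t,\tau)=\rho(s,\tau). \tag{5.3}$$

Since $p(\cdot)$ is continuous and $t^2\le\tau^2$, inequality (5.1) with $p=p(t)$ and $q=p(s)$ gives, for each $t\in(0,\tau]$,

$$t-s\le\rho(s,t)\quad\text{for all }s<t\text{ close enough to }t. \tag{5.4}$$

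Let $S=\{t\in(0,\tau]:\ \tau-t\le\rho(t,\tau)\}$. This set contains $\tau$, lies in $[\tau/2,\tau]$ by (5.2), and is closed by continuity. Hence it has a least element $t$. But for $s<t$ close to $t$, (5.4) and (5.3) yield

$$\tau-s=(t-s)+(\tau-t)\le\rho(s,t)+\rho(t,\tau)=\rho(s,\tau).$$

Thus $s\in S$, a contradiction. □

Normality and the Lipschitz constant of $F$ served only to exclude $\lambda=0$. For points at which the multiplier rule holds with $\lambda=1$, the same proof therefore needs less (compare the remarks in [6, §1]).

**Theorem 5.2.** *Let $f:X\to\mathbb R\cup\{\infty\}$, $F$ and $Q$ be definable, with $F$ continuous and $Q$ closed. Then $f$ takes finitely many values on the set of feasible points $\bar x\in\operatorname{dom}f$ that satisfy (3.1) with $\lambda=1$ and some $y^*$.*

*Proof.* Take $M=\operatorname{dom}f\times Q$. The proof of Lemma 3.2(a) is unchanged. By (S), the points $p=(x,z)$ that it produces can be chosen with $(f+y^*\circ F)(x)$ arbitrarily close to $(f+y^*\circ F)(\bar x)$. As $F$ is continuous, $f(p)$ is then close to $f(\bar x)$, and $G(p)$ is close to $0$. So the definable set of values in question is covered by the sets $C_R$. The rest of the proof of Theorem 5.1 uses no property of the data other than definability. □

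The uniform bound [6, Theorem 5.2] follows as well. Only here do we quote a theorem on o-minimal structures, namely uniform finiteness [3, 4.4]: *if all fibers over $\mathbb R^k$ of a definable subset of $\mathbb R^k\times\mathbb R$ are finite, then their cardinalities are bounded.*

**Theorem 5.3** (Ioffe [6]). *Let $f(x,a)$, $F(x,a)$ and the set-valued mapping $Q(a)$ be definable, where $a$ ranges over a definable subset of $\mathbb R^k$. Suppose that the problem with data $f(\cdot,a)$, $F(\cdot,a)$, $Q(a)$ satisfies* (**A**) *and is normal whenever it has a feasible point. Then the number of its critical values is bounded independently of $a$.*

*Proof.* The pairs $(a,\alpha)$ such that $\alpha$ is a critical value for the parameter $a$ form a definable set, because (3.1) is definable jointly in $a$, $\bar x$, $\lambda$ and $y^*$. The fibers of this set are finite by Theorem 5.1, so uniform finiteness applies. □

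## References

[1] J. Bolte, A. Daniilidis, A.S. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.* 18 (2007) 556–572.

[2] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, Cambridge, 1998.

[3] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996) 497–540.

[4] A.D. Ioffe, A Sard theorem for tame set-valued mappings, *J. Math. Anal. Appl.* 335 (2007) 882–901; numbering as in arXiv:math/0607697.

[5] A.D. Ioffe, Critical values of set-valued maps with stratifiable graphs: extensions of Sard and Smale–Sard theorems, *Proc. Amer. Math. Soc.* 136 (2008) 3111–3119.

[6] A.D. Ioffe, The principle of Lagrange and critical values of optimization problems, *Pacific J. Optim.* 6 (2010) 341–352.

[7] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998) 769–783.

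[8] A.S. Lewis and T. Tian, The complexity of first-order optimization methods from a metric perspective, arXiv:2305.03208, 2023.

[9] A. Valette and G. Valette, A generalized Sard theorem on real closed fields, arXiv:1503.04300, 2015.
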